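# THE NUMBER OF SLACK VARIABLES IN MANGASARIAN'S SOLUTION OF LINEAR COMPLEMENTARITY PROBLEMS BY LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a real $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem asks for $z\ge0$ with $Mz+q\ge0$ and $z^T(Mz+q)=0$. Mangasarian derived classes of $M$ for which one linear program solves this problem from a construction with $m$ slack variables, which he used with $m=1$ and $m=n$. We study the least possible $m$.

Among matrices that admit the construction and are feasible for all $q$, the worst case is $n-2$ or $n-1$. Next let $M$ have unit diagonal and independent offdiagonal elements distributed as $\xi/n$, where $\xi$ is bounded, with mean $\mu>-1$ and essential supremum $\omega>0$. With high probability the least $m$ jumps from one to order $n$ as $\omega-\mu$ crosses 1, and a cost vector valid for all $q$ ceases to exist as $\mathrm E|\xi-\mu|$ crosses 2. Finally, for each fixed $m\ge1$ it is NP-hard to decide whether $m$ slack variables suffice. In particular it is NP-hard to recognize Mangasarian's class of sums of a K-matrix and a positive matrix of rank one.

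## 1. INTRODUCTION

Our subject is the relation between the linear complementarity problem

$$Mz+q\ge0,\quad z\ge0,\quad z^T(Mz+q)=0 \tag{1}$$

in $R^n$ and the linear program

$$\text{minimize } p^Tz\quad\text{subject to } Mz+q\ge0,\quad z\ge0. \tag{2}$$

We say that $p$ *solves* $M$ if, whenever $q$ makes (2) feasible, (2) has a solution and all its solutions solve (1). Let $Z$ be the set of square matrices with nonpositive offdiagonal elements, and $K$ the set of those among them with a nonnegative inverse.

Mangasarian [9, Theorem 5], continuing [10], adjoined $m$ slack variables to (1) and proved that some $p$ solves $M$ if

$$M=Z_2+AG,\quad MH\ge AZ_3,\quad GH=Z_3-Z_4,\quad Z_2,Z_3\in Z,\quad Z_4\in K,\quad G,H\ge0. \tag{3}$$

Here $A$ and $H$ are $n\times m$ and $G$ is $m\times n$. All the classes of [9, Theorem 6] come from (3). With $m=1$ it gives the matrices

$$M=Y+ag^T,\quad Y\in K,\quad a>0,\quad g>0. \tag{4}$$

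With $m=n$ it gives, among others, the nonnegative strictly diagonally dominant matrices. We ask how far $m=n$ can be lowered, and what is gained by values between 1 and $n$.

Let $\sigma(M)$ be the least $m$ for which (3) holds, with $\sigma(M)=0$ for $M\in Z$ and $\sigma(M)=\infty$ if there is no such $m$. We also consider

$$\kappa(M)=\min\{\operatorname{rank}(M-Y)\mid Y\in K\}.$$

A lower bound on $\kappa$ limits every extension of (4) by further tensor products, whatever their signs. Our bounds concern these representations, and not the time needed to solve (1).

The matrices of [10] are now called hidden Z-matrices. Cottle and Pang [5] explained their behavior by least elements. Pang [12,13] studied those that are P-matrices, that is, have positive principal minors, and showed how to recognize them by linear programming. Their cost vectors are characterized in [11,14]; see also [6]. For P-matrices this work decides whether $\sigma(M)$ is finite. We know of no earlier nontrivial lower bound on its finite values.

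Section 2 expresses $\sigma$ through nonnegative rank. Section 3 determines its largest finite value to within one, for matrices feasible for all $q$. It also shows that diagonally dominant matrices can require $(1-\varepsilon)n$ slack variables. Section 4 gives two sharp thresholds for random matrices, and shows that $o(n)$ slack variables have the same threshold as a single one. Section 5 bounds $\sigma$ in terms of the degree of diagonal dominance and proves NP-hardness for every fixed $m\ge1$. By contrast, whether a nonnegative rank is at most a fixed $m$ can be decided in polynomial time [3]. Table 1 collects the results.

## 2. CHARACTERIZATION OF THE NUMBER OF SLACK VARIABLES

We write $e$ for the vector of ones, $e_j$ for a unit vector, $e_S$ for the indicator of a set $S$, and $\rho$ for the spectral radius. The nonnegative rank $\operatorname{rank}_+N$ is the least number of nonnegative matrices of rank one with sum $N$. A matrix is *hollow* if its diagonal is zero.

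We call $M$ *semipositive* if $Mv>0$ for some $v>0$. This is equivalent to feasibility of (2) for all $q$. We use the following standard facts [6].

- A Z-matrix is in $K$ exactly when it is semipositive. Principal submatrices of K-matrices are in $K$.
- If $N\ge0$, then $I-N\in K$ exactly when $\rho(N)<1$.
- If $M$ is a P-matrix, then (1) has exactly one solution for every $q$, and each $x\ne0$ has an index with $x_i(Mx)_i>0$.

Consider the conditions

$$N\ge0,\quad \rho(N)<1,\quad M(I-N)\in Z. \tag{5}$$

A hollow matrix satisfying (5) will be called *admissible* for $M$. The first lemma eliminates the slack variables by a Schur complement. It parallels the role of nonnegative rank in extended formulations [16].

**Lemma 1.**

(a) $\sigma(M)$ is the least value of $\operatorname{rank}_+N$ subject to (5).

(b) $\sigma(M)$ is the least value of $\operatorname{rank}_+(F+D)$ over admissible $F$ and diagonal $D\ge0$.

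(c) If $M$ is semipositive, then $\kappa(M)\le\sigma(M)$.

*Proof:* (a) Assume (3) and take $v>0$ with $Z_4v>0$. Then $Z_3v>0$, so $Z_3\in K$. The matrix $N=HZ_3^{-1}G$ has nonnegative rank at most $m$. Since $MN\ge AG$, we have $M(I-N)\le Z_2$. Also
$$Z_3^{-1}GHv=v-Z_3^{-1}Z_4v<v,$$
so $\rho(N)=\rho(Z_3^{-1}GH)<1$.

Conversely, let $N=HG$ satisfy (5), with $H,G\ge0$. Then (3) holds with $A=MH$, $Z_2=M(I-N)$, $Z_3=I$ and $Z_4=I-GH$.

(b) The diagonal elements of a matrix satisfying (5) are less than one. Hence it can be written as $N=(F+D)(I+D)^{-1}$, with $F\ge0$ hollow and $D\ge0$ diagonal. For any such $F$ and $D$ we have $I-N=(I-F)(I+D)^{-1}$. Thus $N$ satisfies (5) exactly when $F$ does.

(c) Let $v>0$ and $Mv>0$, and let $N$ satisfy (5). The Z-matrix $Y=M(I-N)$ maps the positive vector $(I-N)^{-1}v$ to $Mv$. So $Y\in K$, and $M-Y=MN$. $\square$

Theorems 3 and 4 of [9] allow a further matrix $Z_1$, which is the identity in (3). With that freedom one can take $Z_1=I-N$ and use no slack variables. It is therefore in (3) that their number is meaningful.

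The next lemma is essentially known [9,11,14]. We prove it in the form needed here.

**Lemma 2.** If $N$ satisfies (5), $p>0$ and $p^TN<p^T$, then $p$ solves $M$. Conversely, if $p$ solves a P-matrix $M$, then $p>0$ and $p^TF<p^T$ for some admissible $F$.

*Proof:* The first statement is [9, Theorems 1 and 2] with $Z_1=I-N$.

For the converse, fix $S$ and choose $q$ so that $Me_S+q=e-e_S$. Then $e_S$ is the only solution of (1), and hence of (2). If $x\ne0$ vanishes outside $S$ and $Mx\ge0$ on $S$, then $x$ is a feasible direction at $e_S$, so $p^Tx>0$. Taking $S=\{j\}$ and $x=e_j$ gives $p_j>0$.

Now solve the complementarity problem with the principal submatrix omitting $j$ and the vector $(-M_{ij})_{i\ne j}$. This gives an $x$ with
$$x_j=1,\qquad x_i\le0,\quad (Mx)_i\le0,\quad x_i(Mx)_i=0\quad(i\ne j).$$
The P-property forces $(Mx)_j>0$. Taking for $S$ the support of $x$ gives $p^Tx>0$. Use these $n$ vectors as the columns of $I-F$. $\square$

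## 3. MATRICES REQUIRING MANY SLACK VARIABLES

We first show that one slack variable can account for a row and a column together.

**Lemma 3.** Let $F\ge0$ be hollow, and let the index set $C$ meet $\{i,j\}$ whenever $F_{ij}>0$. Arbitrarily close to $F$ there is a hollow $F'\ge F$ such that $\operatorname{rank}_+(F'+D)\le|C|$ for some diagonal $D\ge0$.

*Proof:* Write $F=\sum_{j\in C}(u_je_j^T+e_jv_j^T)$ with vectors $u_j,v_j\ge0$. Then
$$\sum_{j\in C}t^{-1}(te_j+u_j)(te_j+v_j)^T=F+t\sum_{j\in C}e_je_j^T+t^{-1}\sum_{j\in C}u_jv_j^T.$$
Let $F'$ and $D$ be the offdiagonal and diagonal parts of this matrix, with $t$ large. $\square$

**Theorem 1.** If $M$ is semipositive and $\sigma(M)<\infty$, then $\sigma(M)\le n-1$.

*Proof:* Let $v>0$ and $Mv>0$. Adding a small positive multiple of $ve^T$ to $N$ preserves (5) and makes all offdiagonal elements of $M(I-N)$ negative. The same is then true of $M(I-F)$, where $F$ is obtained from $N$ as in Lemma 1(b). So every nonnegative hollow matrix near $F$ is admissible. Apply Lemma 3 with $C=\{1,\dots,n-1\}$. $\square$

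For lower bounds we must control all admissible matrices at once. The following lemma constructs $M$ for which they all lie near a prescribed matrix.

Let $P$ and $Q$ be row stochastic, with $P$ hollow and $P_{ij}Q_{ij}=0$ for all $i,j$. For each $j$, define $T^j$ on the indices other than $j$ by
$$T^j_{ik}=\begin{cases}Q_{ik}&\text{if }P_{ij}>0,\\ P_{ik}&\text{if }P_{ij}=0.\end{cases}$$
Each selected row has a zero in column $j$, so $T^j$ is stochastic.

**Lemma 4.** Suppose that every $T^j$ is irreducible, and let
$$M_\delta=(I-\delta^2Q)(I-\delta P)^{-1},\qquad \tfrac12\le\delta<1.$$
Then $M_\delta$ is semipositive and $\delta P$ is admissible for it. If $\delta\to1$ and $F_\delta$ is any admissible matrix for $M_\delta$, then $F_\delta\to P$.

*Proof:* The first assertions follow from $M_\delta e=(1+\delta)e$ and from the definition.

Let $F$ be admissible and put $W=(I-\delta P)^{-1}(I-F)$. Both $(I-\delta P)W$ and $(I-\delta^2Q)W$ are in $Z$. Let $w$ be column $j$ of $W$, and put $u_i=-w_i$ for $i\ne j$. The rows selected for $T^j$ give

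$$u\ge\Lambda T^ju, \tag{6}$$

where $\Lambda$ is diagonal with elements $\delta$ or $\delta^2$. Since $(I-\Lambda T^j)^{-1}\ge0$, we get $u\ge0$. Thus $W\in Z$.

If $v>0$ and $(I-F)v>0$, then $Wv>0$. Hence $w_j>0$. The $j$th diagonal element of $I-F$ is
$$w_j+\delta\sum_{k\ne j}P_{jk}u_k=1.$$
Therefore $w_j\le1$ and $\min_k u_k\le2$. By (6) and irreducibility, all of $u$ is bounded by a constant depending only on $P$ and $Q$.

Let $\delta\to1$ along any subsequence on which $w$ converges. In the limit $u\ge T^ju$. A minimal component of $u$ then equals all its successors in $T^j$, so $u$ is constant. Thus the limit of $w$ has the form $\alpha e_j-te$, and column $j$ of $I-F$ tends to $\alpha(I-P)e_j$. Its $j$th element is one, so $\alpha=1$. $\square$

We now need a hollow nonnegative matrix whose rank stays large when any nonnegative diagonal is added. Charles, Farber, Johnson and Kennedy-Shaffer [4] showed that hollow symmetric nonnegative matrices of large order can have only two nonpositive eigenvalues. We use a matrix with this property whose zeros also suit Lemma 4.

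**Theorem 2.** For every $n\ge4$ there is a rational semipositive $n\times n$ matrix $M$ with $n-2\le\sigma(M)\le n-1$.

*Proof:* Put
$$B_{ij}=(i-j)^2-|i-j|,\qquad \Delta=\operatorname{diag}(Be),\qquad P=\Delta^{-1}B.$$
Then $P_{ij}>0$ exactly when $|i-j|\ge2$. Let $Q$ be the transition matrix of simple random walk on the path $1,\dots,n$.

We check irreducibility of $T^j$. If $1<j<n$, every index can walk to $j-1$ or $j+1$. From $j-1$ one can jump to every index above $j$, and from $j+1$ to every index below $j$. If $j=1$, there is the cycle $2\to n\to n-1\to\dots\to2$. The case $j=n$ is symmetric.

Let $V$ be the subspace given by $\sum x_i=\sum ix_i=0$. For $0\ne x\in V$ we have $\sum_{i,j}(i-j)^2x_ix_j=0$, and so
$$x^TBx=-\sum_{i,j}|i-j|x_ix_j=2\sum_{k=1}^{n-1}(x_1+\dots+x_k)^2>0.$$
Take a rational $\delta$ close to 1. By Lemma 4, the form $x^T\Delta Fx$ is positive definite on $V$ for every $F$ admissible for $M_\delta$. So is $x^T\Delta(F+D)x$, for every diagonal $D\ge0$. Hence $\operatorname{rank}(F+D)\ge\dim V=n-2$. Lemma 1(b) and Theorem 1 finish the proof. $\square$

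For a family of diagonally dominant matrices the same lemma gives $\sigma$ exactly.

**Theorem 3.** Let $P$ be the transition matrix of simple random walk on a connected graph of minimum degree at least two and girth at least five. For all $\delta<1$ sufficiently close to 1, $\sigma(I+\delta P)$ is the least size of a vertex cover of the graph.

*Proof:* Take $Q=P^2$, so that $M_\delta=I+\delta P$. As there are no triangles, $P_{ij}Q_{ij}=0$.

In $T^j$ the neighbors of $j$ take two steps in the graph, and all other vertices take one. Every vertex can reach a neighbor of $j$, and these neighbors can reach one another. Let $k$ be at distance two from $j$, through $i$, and let $k'\ne i$ be another neighbor of $k$. Then $k'\ne j$, and $k'$ is not adjacent to $j$ because there is no 4-cycle. So $T^j$ permits $i\to k'\to k$. More distant vertices are then reached by single steps. Thus $T^j$ is irreducible.

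Since $M_\delta\ge0$, every hollow $F'\ge\delta P$ close to $\delta P$ is admissible. Lemma 3 shows that $\sigma(M_\delta)$ is at most the size of any vertex cover.

Conversely, suppose that $\sigma(M_\delta)\le m$ along a sequence $\delta\to1$. Write $F_\delta+D_\delta$ as a sum of $m$ nonnegative matrices of rank at most one. By Lemma 4, their offdiagonal parts converge along a subsequence to nonnegative matrices with sum $P$. Each limit $R$ satisfies
$$R_{ij}R_{kl}=R_{il}R_{kj}\quad\text{for distinct }i,j,k,l.$$
Two disjoint edges in the support of $R$ would therefore produce a 4-cycle. So these edges meet pairwise, and since there is no triangle they share a vertex. The at most $m$ vertices obtained in this way cover the graph. $\square$

For infinitely many degrees $d$ there are arbitrarily large connected $d$-regular graphs of girth at least five whose independent sets have at most $2n/\sqrt d$ vertices [8]. Hence, for every $\varepsilon>0$, there are arbitrarily large symmetric nonnegative strictly diagonally dominant matrices with $\sigma(M)\ge(1-\varepsilon)n$. The value $m=n$ used in [9, Theorem 6(d),(e)] is thus asymptotically best possible.

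## 4. THE NUMBER OF SLACK VARIABLES FOR RANDOM MATRICES

Let $\xi$ be a fixed random variable with $|\xi|\le\beta$, mean $\mu>-1$ and essential supremum $\omega>0$. Put
$$\gamma=\mathrm E\max(\xi-\mu,0)=\tfrac12\mathrm E|\xi-\mu|,$$
so that $\gamma\le\omega-\mu$. Let

$$M_{ii}=1,\qquad M_{ij}=\xi_{ij}/n\quad(i\ne j), \tag{7}$$

where the $\xi_{ij}$ are independent copies of $\xi$. "With high probability" means with probability tending to one as $n\to\infty$.

We begin with a counting argument of the kind that Alon, Frankl and Rödl [2] used for sign patterns of low rank. It rests on Warren's theorem [15], in the form given in [1]: $s$ real polynomials of degree at most $d$ in $r\le s$ variables have at most $(22ds/r)^r$ sign vectors in $\{-,0,+\}^s$.

**Lemma 5.** For every $\varepsilon>0$ there is a $c>0$ such that the following holds with high probability. Every real matrix $R$ with $\operatorname{rank}R\le cn$ and $M-R\in Z$ has at most $\varepsilon n^2$ offdiagonal elements smaller than $(\omega-\varepsilon)/n$.

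*Proof:* Let $c<1/2$ and $m=\lfloor cn\rfloor$. Write $R$ as a product of real $n\times m$ and $m\times n$ matrices. The set $U$ of positions in question is determined by the signs of $n^2$ quadratic polynomials in $2mn$ variables. So $U$ belongs to a family, independent of $M$, of at most
$$(22n/m)^{2mn}\le(22/c)^{2cn^2}$$
sets.

If $M-R\in Z$, then $\xi_{ij}<\omega-\varepsilon$ throughout $U$. For a fixed $U$ with more than $\varepsilon n^2$ positions, this has probability at most $\lambda^{\varepsilon n^2}$, where $\lambda=\Pr(\xi<\omega-\varepsilon)<1$. Choose $c$ so that $(22/c)^{2c}\lambda^\varepsilon<1$. $\square$

**Theorem 4.** Let $M$ be given by (7), with $\xi$ as above. Each of the following holds with high probability.

(a) If $\omega-\mu<1$, then $M$ has the form (4), and $\kappa(M)=\sigma(M)=1$.

(b) If $\omega-\mu>1$, then $\sigma(M)\ge\kappa(M)\ge cn$, where $c>0$ depends only on the law of $\xi$.

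(c) If $\gamma<1$, then $p=e$ solves $M$, and $\sigma(M)\le n-1$.

(d) If $\gamma>1$, then no vector $p$ solves $M$, and $\sigma(M)=\infty$.

*Proof:* We shall use $O(n^2)$ averages, each of $n-O(1)$ independent bounded variables. By Hoeffding's inequality they are all within $o(1)$ of their means, with high probability.

Write $M=I+\mu ee^T/n+W$. The diagonal of $W$ is $-\mu/n$. Its offdiagonal part $W_0$ has independent centered elements of size $O(1/n)$, so $\mathrm E\operatorname{tr}\big((W_0W_0^T)^2\big)=O(1/n)$. Hence $\|W\|_2=o(1)$ with high probability. As $\mu>-1$, the matrix $M$ is then positive definite. In particular it is a semipositive P-matrix.

(a) The Z-matrix $M-\omega ee^T/n$ has row sums $1+\mu-\omega+o(1)>0$, so it is in $K$. Thus (4) holds. Since $\omega>0$, we also have $M\notin Z$ with high probability.

(b) Choose $0<\eta<1/4$ with $\omega-\mu-4\beta\eta>1+\eta$. Then choose $0<\varepsilon<1/16$ so small that

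$$(\omega-\mu)\eta-2\varepsilon-2\beta\sqrt\varepsilon\ge\eta,\qquad \omega-\mu-4\beta\eta-4\beta\sqrt\varepsilon-\varepsilon>1+\eta. \tag{8}$$

Put $L=(1+\beta/\eta)(1+1/\eta)$, and take $c<\eta/(1+L)$ for which Lemma 5 holds. Suppose that $Y=M-R\in K$ and $\operatorname{rank}R\le cn$. We shall show that many diagonal elements of $Y$ exceed $1+\eta$, and that this forces $R$ to have larger rank.

Take $v>0$ with $Yv>0$. Let $S$ index the $\lceil\eta n\rceil$ largest components of $v$, and let $\theta$ be the least of these components. Call $i$ *good* if

- $i\notin S$,
- row $i$ contains at most $\sqrt\varepsilon\,n$ of the exceptional positions of Lemma 5, and
- $|(We_S)_i|\le\varepsilon$.

Since $\|We_S\|_2^2\le n\|W\|_2^2=o(n)$, all but $(\eta+\sqrt\varepsilon+o(1))n$ indices are good.

At a nonexceptional offdiagonal position, $|Y_{ij}|\ge(\omega-\varepsilon-\xi_{ij})/n$. Also $0\le\omega-\xi_{ij}\le2\beta$. So for good $i$ and any set $J$ not containing $i$,

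$$\sum_{j\in J}|Y_{ij}|\ge\frac1n\sum_{j\in J}(\omega-\xi_{ij})-\varepsilon-2\beta\sqrt\varepsilon. \tag{9}$$

For $J=S$ the right side is at least $\eta$, by (8). Since $Yv>0$, it follows that

$$Y_{ii}v_i>\sum_{j\ne i}|Y_{ij}|v_j\ge\eta\theta\qquad(i\text{ good}). \tag{10}$$

Let $J_1$ consist of the good indices with $Y_{ii}\le1+\eta$, and $J_2$ of the other good indices. Suppose that $|J_2|\le\eta n$. Then $J_1$ omits at most $(2\eta+\sqrt\varepsilon+o(1))n$ indices, and so is nonempty. For $i\in J_1$, (9) and (8) give
$$\sum_{j\in J_1\setminus\{i\}}|Y_{ij}|\ge\omega-\mu-4\beta\eta-4\beta\sqrt\varepsilon-\varepsilon-o(1)>Y_{ii}.$$
The principal submatrix of $Y$ on $J_1$ then has negative row sums. This is impossible, as it has a nonnegative inverse. Hence $|J_2|>\eta n$.

For $i\in J_2$ we have $|R_{ii}|=Y_{ii}-1>\eta$, so $Y_{ii}\le(1+1/\eta)|R_{ii}|$. Moreover $v_j\le\theta$ on $J_2$. By (10),
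$$\sum_{j\in J_2\setminus\{i\}}|R_{ij}|v_j\le Y_{ii}v_i+\beta\theta\le(1+\beta/\eta)Y_{ii}v_i\le L|R_{ii}|v_i.$$
By Gershgorin's theorem with weights $v$, all eigenvalues of $(R_{ij}/R_{ii})_{i,j\in J_2}$ have modulus at most $1+L$. The trace of this matrix is $|J_2|$. Its rank is therefore at least $|J_2|/(1+L)>cn$, a contradiction. Thus $\kappa(M)\ge cn$, and Lemma 1(c) applies.

(c) Choose $0<t<1-\gamma$ so close to $1-\gamma$ that $t>\mu(1-\gamma-t)$. Let $N$ be hollow with
$$N_{ij}=\big(\max(\xi_{ij}-\mu,0)+t\big)/n\qquad(i\ne j).$$
Its column sums are $\gamma+t+o(1)<1$.

For $i\ne j$, the terms $W_{ik}N_{kj}$ with $k\ne i,j$ are independent, centered and of size $O(n^{-2})$. Hence $(WN)_{ij}=o(1/n)$ uniformly, and
$$n(MN)_{ij}\ge\xi_{ij}-\mu+t+\mu(\gamma+t)-o(1)>\xi_{ij}.$$
So $N$ satisfies (5). Apply Lemma 2 and Theorem 1.

(d) Let $s=\Pr(\xi>\mu)$ and $S_j=\{i\ne j\mid\xi_{ij}>\mu\}$. Distinct columns of $M$ are independent, so uniformly in $j$ and $k\ne j$,
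$$\sum_{i\in S_j}M_{ij}=\gamma+\mu s+o(1),\qquad \sum_{i\in S_j}M_{ik}\le1+\mu s+o(1).$$
Suppose that $p$ solves $M$. Take $F$ from Lemma 2, and let $p_j$ be the least component of $p$. Then $\sum_kF_{kj}<1$. Sum the inequalities $M_{ij}\le(MF)_{ij}$ over $i\in S_j$. Since $F_{jj}=0$ and $1+\mu s>0$, we obtain
$$\gamma+\mu s\le1+\mu s+o(1),$$
contrary to $\gamma>1$. So no $p$ solves $M$, and (3) cannot hold. $\square$

As an example, let $\xi$ be uniform on $[0,t]$, so that $\mu=\omega-\mu=t/2$ and $\gamma=t/8$. Diagonal dominance and the form (4) both stop at $t=2$. Allowing $o(n)$ slack variables, or $o(n)$ tensor products in (4), does not move this threshold. Yet the program (2) with $p=e$ works for every fixed $t<8$, and for $t>8$ no cost vector works for all $q$.

## 5. NONNEGATIVE MATRICES REQUIRING FEW SLACK VARIABLES

For a nonnegative $M$ of order at least two with unit diagonal, put
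$$\Phi(h)=\sum_j h_j\max_{i\ne j}\frac{M_{ij}}{(Mh)_i},\qquad \varphi(M)=\inf_{h>0}\Phi(h).$$
The function $\varphi$ is additive over direct sums. By Lemma 1, $\sigma$ is subadditive over direct sums.

**Lemma 6.** Let $M$ be such a matrix.

(a) If $\varphi(M)<1$, then $M$ has the form (4), and so $\sigma(M)\le1$.

(b) If $\sigma(M)\le m$ for an integer $m\ge1$, then $\varphi(M)<m$.

(c) For $0<\delta<1$, the matrix $U_\delta=\begin{bmatrix}1&\delta\\ \delta&1\end{bmatrix}$ has $\varphi(U_\delta)=2\delta/(1+\delta)$.

*Proof:* (a) Let $\Phi(h)<1$ and $a=Mh$. Choose each $g_j$ slightly larger than $\max_{i\ne j}M_{ij}/a_i$, so that $g^Th<1$. Then $Y=M-ag^T$ is in $Z$, and $Yh=(1-g^Th)a>0$.

(b) Let $N=HG$ satisfy (5), where $H,G\ge0$ and $C=GH$ is $m\times m$. Since $\rho(C)<1$, there are $u,v>0$ with $Cv<v$ and $C^Tu<u$. Replace $G$ by $DG$ and $H$ by $HD^{-1}$, where $D=\operatorname{diag}(\sqrt{u_i/v_i})$. The new $C$ satisfies $Cx<x$ and $C^Tx<x$ for $x_i=\sqrt{u_iv_i}$. Its symmetric part therefore has spectral radius less than one, and $e^TCe<m$.

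Put $h=He$ and $g=G^Te$. Then $g^Th<m$ and $hg^T\ge N$, and both relations persist when $h$ is increased slightly to a positive vector. As $M\ge0$, we have
$$(Mh)_ig_j\ge(MN)_{ij}\ge M_{ij}\qquad(i\ne j).$$
Hence $\Phi(h)\le g^Th<m$.

(c) With $a=U_\delta h$ we find $\Phi(h)=\delta(a_1/a_2+a_2/a_1-2\delta)/(1-\delta^2)$. This is least when $h_1=h_2$. $\square$

Thus for these matrices the three conditions $\sigma(M)\le1$, $\varphi(M)<1$ and (4) are equivalent. The lemma also shows how much a stronger dominance assumption can save.

**Theorem 5.** Let $0<\delta<1$. If $M\ge0$ has unit diagonal and offdiagonal row sums at most $\delta$, then
$$\sigma(M)<\frac{\delta n}{1-\delta}+1.$$
For every even $n$ there is a symmetric such matrix with $\sigma(M)>\delta n/(1+\delta)$.

*Proof:* Put $k=\lceil1/\delta\rceil-1$, so that $k\delta<1$ and $k\ge(1-\delta)/\delta$. Divide the columns of $M-I$ into $\lceil n/k\rceil$ groups of at most $k$ columns. Form $N$ by replacing every column by the sum of its group. The row sums of $N$ are at most $k\delta$, and $MN\ge N\ge M-I$. So (5) holds, with $\operatorname{rank}_+N\le\lceil n/k\rceil$.

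For the lower bound, apply Lemma 6(b),(c) to the direct sum of $n/2$ copies of $U_\delta$. $\square$

**Theorem 6.** For every fixed $m\ge1$ it is NP-hard to decide whether $\sigma(M)\le m$. It is also NP-hard to decide whether $M$ has the form (4). Both statements hold for rational symmetric nonnegative strictly diagonally dominant $M$.

*Proof:* Consider a simple graph with $k$ vertices, $l$ edges and largest cut of size $c^*$. It is NP-hard to decide whether $c^*\ge t$ for a given integer $t$ with $1\le t\le l$ [7]. We may assume that $k$ is large. All constants implied by $O(\cdot)$ below are absolute.

Give each vertex $u$ a triple of indices $(u,1),(u,2),(u,3)$. Let $B$ be symmetric, with element 2 between distinct indices of a triple, element 1 between $(u,1)$ and $(v,1)$ for each edge $uv$, and zeros elsewhere. Put $w=k^{-6}$ and $M_1=I+wB$. We claim that

$$\varphi(M_1)=6kw-w^2\big(24k+4l+c^*+O(1/k)\big). \tag{11}$$

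For $h>0$ and $a=M_1h$ we have
$$\Phi(h)=w\sum_j\frac{h_j}{a_j}f_j,\qquad f_j=\max_i\frac{B_{ij}a_j}{a_i}.$$

For the upper bound in (11), let $a$ equal 1 on the triples on one side of a largest cut, and 2 on the other triples. Then every $f_j$ is 2, and
$$h=M_1^{-1}a=a-wBa+O(w^2k^2)>0$$
componentwise. Also $\sum_j(Ba)_j/a_j=12k+2l+c^*/2$. Substitution gives the required value of $\Phi(h)$.

For the lower bound we may assume that $\Phi(h)\le6kw$. Then $B_{ij}h_j\le6ka_i$ for all $i,j$. Each row of $B$ has at most $k+1$ nonzero elements, so $h_i/a_i\ge1-6k(k+1)w$. Consequently
$$\sum_jf_j\le6k+O(k^{-3}).$$
If the components of $a$ on a triple are $a'\le a''\le a'''$, the sum of $f_j$ over that triple is at least
$$2(a'/a''+a''/a'+a'''/a')\ge4+2a'''/a'\ge6.$$
So every triple has sum $6+O(k^{-3})$, and all ratios within a triple are $1+O(k^{-3})$. This gives $f_j\ge2-O(k^{-3})$ for every $j$, and hence $f_j=2+O(k^{-3})$. In particular, for some $r\ge2$ with $r=2+O(k^{-3})$, the ratio of the components of $a$ across any edge is at most $r$.

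Put $x_u=\log_r a_{(u,1)}$, so that $|x_u-x_v|\le1$ on edges. Divide the vertices by the parity of $\lfloor x_u+\tau\rfloor$, with $\tau$ uniform on $[0,1]$. An edge $uv$ is cut with probability $|x_u-x_v|$, so these numbers sum to at most $c^*$. By convexity,
$$r^{x}+r^{-x}\le2+|x|(r+r^{-1}-2)\qquad(|x|\le1).$$
Therefore $\sum_j(Ba)_j/a_j\le12k+2l+c^*/2+O(1/k)$. Finally $h\le a$ gives $h\ge a-wBa$, and so
$$\frac{\Phi(h)}w\ge\sum_jf_j-w\sum_jf_j\frac{(Ba)_j}{a_j}\ge6k-w\big(24k+4l+c^*+O(1/k)\big).$$
This proves (11).

Put $\theta=6kw-w^2(24k+4l+t-\tfrac12)$, which lies in $(0,1)$. By (11), $\varphi(M_1)<\theta$ if $c^*\ge t$, and $\varphi(M_1)>\theta+w^2/4$ otherwise.

By Lemma 6(c), the block $U_\delta$ with $\delta=\lambda/(2-\lambda)$ has $\varphi=\lambda$, for any $0<\lambda<1$. Let $M$ be the direct sum of $M_1$, one block with $\varphi=1-\theta$, and $m-1$ blocks with $\varphi=1-w^2/(4m)$. This matrix has the stated properties and can be written down in polynomial time.

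If $c^*\ge t$, then by Lemma 6(a) one slack variable suffices for $M_1$ and the first block together, and one suffices for each remaining block. So $\sigma(M)\le m$. If $c^*<t$, then $\varphi(M)>m$, and $\sigma(M)>m$ by Lemma 6(b). The case $m=1$ gives the assertion about (4). $\square$

Table 1 lists the bounds obtained. We have not decided whether the value $n-1$ in Theorem 1 is attained for large $n$, and Theorem 4 leaves open the behavior at the two thresholds themselves.

**TABLE 1**

**Least Number of Slack Variables in (3)**

| Matrix $M$ of (1) | Conditions | $\sigma(M)$ |
|---|---|---|
| Semipositive, with $\sigma(M)<\infty$ | Worst case, $n\ge4$ | $n-2$ or $n-1$ |
| $I+\delta P$ of Theorem 3 | $\delta$ close to 1 | Vertex cover number |
| Nonnegative, unit diagonal, offdiagonal row sums at most $\delta<1$ | Worst case, $n$ even | Between $\frac{\delta n}{1+\delta}$ and $\frac{\delta n}{1-\delta}+1$ |
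| Random, as in (7) | $\omega-\mu<1$ | $1$, with high probability |
| Random, as in (7) | $\gamma<1<\omega-\mu$ | Between $cn$ and $n-1$, with high probability |
| Random, as in (7) | $\gamma>1$ | $\infty$, with high probability |
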